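\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Density Estimation Beyond the List-of-Points Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density estimation data structure stores distributions $v_1,\dots,v_k$ over $[n]$ and, given samples from an unknown distribution $p$, reports some $v_i$ close to $p$. With $n/s$ samples and polynomial space, data structures in the list-of-points model need query time $k^{1-O(1)/\log s}$. We show that general data structures do not obey this tradeoff. For fixed $\eps>0$ and $n^{1.01}\le k\le n^{O(1)}$ we give two constructions. The first has linear space, takes $n/k^{c/\log\log k}$ samples, and answers a query in time $k^{1-c/\log\log k}$, for a constant $c>0$. The second, for any fixed $\beta\in(0,1)$, has polynomial space, takes only $2^{O((\log k)^\beta)}=n^{o(1)}$ samples, and answers a query in time $k/2^{(\log k)^\beta}$. At these sample sizes, a list-of-points structure can beat a linear scan by only a polylogarithmic factor and a constant factor, respectively. Both constructions handle a single query on any dataset, allow arbitrary $p$, and with probability $1-o(1)$ return $v_i$ with $\|p-v_i\|_1\le 3\min_j\|p-v_j\|_1+\eps$.
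\end{abstract}

\section{Introduction}

In discrete density estimation we know $k$ distributions $v_1,\dots,v_k$ over $[n]$ and may preprocess them. We then receive samples from a distribution $p$, and must name a $v_i$ with
\[
\|p-v_i\|_1\le C\cdot\OPT+\eps,\qquad\text{where }\OPT=\min_j\|p-v_j\|_1 .
\]
Following \cite{AAC23}, we call the problem \emph{proper} when $p$ is one of the $v_j$, and \emph{improper} (or agnostic) when $p$ is arbitrary.

Either the samples or the query time can be made small on its own. For fixed $\eps$, $O(\log k)$ samples suffice for $C=3$ \cite{DL01}, and a line of recent work attains this in time nearly linear in $k$ \cite{ABS24,AACS26,Zou26}. With $O(n)$ samples one can instead learn $p$ and run nearest neighbor search, in time polynomially smaller than $k$. Aamand, Andoni, Chen, Indyk, Narayanan and Silwal \cite{AAC23} asked how much of both savings one data structure can have. Two papers address this question.
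\begin{itemize}
\item For the proper case, \cite{AAC23} obtain polynomial space, $O(n/(\log k)^{1/4})$ samples and query time $k/2^{\Omega((\log k)^{3/4})}$. They leave open the improper case, stronger savings, and lower bounds.
\item The same authors, with Xu \cite{AAC24}, show that $n/s$ samples and polynomial space force query time $k^{1-O(1)/\log s}$ in the \emph{list-of-points} model. This is the standard model for lower bounds on hashing and filtering methods \cite{ALRW17}, and it captures the earlier data structures. They match the bound in the proper case when every $v_i$ is uniform on half of the domain.
\end{itemize}
The second result suggests a pessimistic answer. If we save a factor $s$ in samples and a factor $b$ in time, it says that $\log s\cdot\log b=O(\log k)$. The two savings then cannot both exceed $2^{O(\sqrt{\log k})}$, and with $n^{0.99}$ samples essentially nothing beats a linear scan. The purpose of this paper is to show that this limitation belongs to the model and not to the problem.

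\paragraph{Our results} We work in the regime of \cite{AAC23}, namely $n^{1.01}\le k\le n^{O(1)}$, and we fix $\eps>0$. Both of our data structures solve the \emph{improper} problem with $C=3$, for arbitrary $v_1,\dots,v_k$. The time bounds are worst-case bounds for one query.
\begin{itemize}
\item With linear space, we save a factor $k^{\Omega(1/\log\log k)}$ in samples and in query time simultaneously (Theorem~\ref{thm:linear}).
\item With polynomial space, we save a factor $b$ in query time using only $O(b^4\log^2k)$ samples, for any $b$ between $\log k$ and $2^{(\log k)^\beta}$, where $\beta<1$ is fixed (Theorem~\ref{thm:few}). The choice $\beta=3/4$ gives the query time of \cite{AAC23} with $n^{o(1)}$ samples in place of $n^{1-o(1)}$.
\end{itemize}
Lemma~\ref{lem:lop} confirms that no list-of-points structure achieves either guarantee. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
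\centering\small
\begin{tabular}{lllll}
\toprule
Samples & Query time & Space & Setting & Source\\
\midrule
$n/(\log k)^{1/4}$ & $k/2^{\Omega((\log k)^{3/4})}$ & polynomial & proper & \cite{AAC23}\\
$n/s$ & $k^{1-\Omega(1)/\log s}$ & polynomial & proper, half-uniform & \cite{AAC24}\\
$n/s$ & at least $k^{1-O(1)/\log s}$ & polynomial & list-of-points model & \cite{AAC24}\\
\midrule
$n/k^{c/\log\log k}$ & $k^{1-c/\log\log k}$ & $O(nk)$ & improper & Theorem~\ref{thm:linear}\\
$2^{O((\log k)^\beta)}$ & $k/2^{(\log k)^\beta}$ & polynomial & improper & Theorem~\ref{thm:few}\\
\bottomrule
\end{tabular}
\caption{Bounds for fixed $\eps$, fixed $\beta\in(0,1)$, and $n^{1.01}\le k\le n^{O(1)}$.}\label{tab}
\end{table}

\paragraph{Techniques and related work} We reduce density estimation to evaluating many sums of table entries, all at the same positions. We then encode the tables so that the sums can be recovered modulo a small prime by reading only two cells per sum on average.

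The reduction combines known ideas. Passing through an explicit distribution that is nearly as close as $p$ to every $v_i$ is the approach of Bousquet, Kane and Moran \cite{BKM19}. We find that distribution by multiplicative weights, as in \cite{HR10}. Locating a large correlation by summing its powers over groups follows Valiant \cite{Val15} and Chen \cite{Chen18}.

The encoding uses Nisan--Wigderson designs \cite{NW94} and a variant of the Garsia--Stanton basis of the polynomial ring \cite{GS84}. Its guiding idea is to superpose many computations so that their cross terms are cheap to remove. We took this idea from coded caching \cite{MN14} and from the thin matrix products of Alman and Vassilevska Williams \cite{AV26}, though we use no theorem from either paper.

\paragraph{Open questions} Our savings in query time are $k^{o(1)}$. We do not know whether $n^{1-\Omega(1)}$ samples and query time $k^{1-\Omega(1)}$ are possible together in polynomial space, or how much time can be saved with $O(\log k)$ samples. Our constants are also very large, so the results are purely asymptotic.

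\subsection{Preliminaries}\label{sec:prelim}

Throughout, $\eps\in(0,1]$ and $C_0$ are fixed, $n^{1.01}\le k\le n^{C_0}$, and $k$ is sufficiently large. Hidden constants may depend on the fixed parameters. We write $\log$ for the binary logarithm. The machine is a word RAM with $O(\log k)$-bit words. Probabilities and sketches of them are kept as real numbers with unit-cost arithmetic, and a sample costs unit time. Section~\ref{sec:lookup} uses no real numbers.

Besides Hoeffding's inequality, the algorithm relies on two standard results.

\begin{theorem}[\cite{Ach03}]\label{thm:jl}
Let $\Pi$ be a uniformly random $\pm1$ matrix with $D$ rows. For fixed vectors $x,x'$ and $\delta\in(0,1)$, we have $|\ip{\Pi x}{\Pi x'}/D-\ip{x}{x'}|\le\delta\|x\|_2\|x'\|_2$ except with probability $4e^{-\Omega(\delta^2D)}$.
\end{theorem}

\begin{theorem}[\cite{HIM12}]\label{thm:ann}
For fixed $c>1$, one can preprocess $N$ points of $\R^d$ in time and space $(Nd)^{O(1)}$ so that a $c$-approximate $\ell_2$ nearest neighbor of a query is found, with probability at least $2/3$, in time $N^{1/c}(d\log N)^{O(1)}$.
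\end{theorem}

\begin{definition}[Lookup sums]
Let $M$ be an array with entries $M[i,j,a]$, where $i$ is a \emph{row}, $j\in[D]$ is a \emph{table}, and $a\in[K]$ is a \emph{position}. The lookup sum of row $i$ at $\mathbf a=(a_1,\dots,a_D)\in[K]^D$ is
\[
S_i(\mathbf a)=\sum_{j=1}^D M[i,j,a_j].
\]
We always assume $D,K\ge2$.
\end{definition}

\section{Motivating our algorithm}\label{sec:motivation}

We first explain why the usual methods cannot give our results. A list-of-points structure fixes sets $A_1,\dots,A_L$ of distributions, possibly at random but independently of the dataset. For each set it stores the list of the $v_i$ that belong to it. A query chooses some lists as a function of its samples and scans them.

The lower bound of \cite{AAC24} concerns the exponent of $k$. Our savings are $k^{o(1)}$, so we record a version with no such slack. Let $n$ be even and split the domain into $n/2$ pairs. A \emph{random half-uniform} distribution is uniform on a set containing one random element of each pair. With high probability, $k$ independent such distributions are pairwise more than $1/2$ apart in $\ell_1$. So for $\eps\le1/2$, a query drawn from $v_1$ must find $v_1$ itself.

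\begin{lemma}\label{lem:lop}
Let $v_1,\dots,v_k$ be independent random half-uniform distributions, and let $s\ge400$. Suppose a list-of-points structure with $L$ lists, given $n/s\ge1$ samples from $v_1$, scans a list containing $v_1$ with probability at least $2/3$. Then the scanned lists have expected total length $\Omega(k/L^{O(1/\log s)})$.
\end{lemma}

The proof is in Appendix~\ref{app:lop}. For $L=k^{O(1)}$, the lemma allows a speedup of $(\log k)^{O(1)}$ when $s=k^{c/\log\log k}$, and of $O(1)$ when $s=n^{\Omega(1)}$.

Another idea is to test many distributions at once. On the same instance, add up the $v_i$ in groups of size $g$. Heuristically, the sum for the group containing $v_1$ is larger at a sample by about $1/\sqrt g$ standard deviations. So about $g$ samples expose that group. Unfortunately we must then read $g$ entries for each of $k/g$ groups, which is no better than a scan.

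These tests are lookup sums, with one row per group and one table per sample. The Four Russians method \cite{ADKF70} precomputes sums over a few tables at a time. It gains only a constant factor here, because a memory address can hold only a constant number of samples. However, it treats each row separately, whereas all rows are read at the \emph{same} positions. Section~\ref{sec:lookup} exploits this by encoding the rows jointly.

\section{Main algorithm and proof intuition}\label{sec:main}

For a general dataset, group tests give only weak information. They find a $v_i$ whose score is within a large factor $b$ of the best score. We therefore do not use them to select the answer directly. We use them to improve an explicit distribution $q$.

Each $v_i$ defines a test $f_i:[n]\to[0,1]$, a smoothed indicator of the set where $v_i$ exceeds $q$. If some test separates $p$ from $q$ even slightly, a multiplicative update moves $q$ toward $p$. If no test separates them, then $q$ is nearly as close to each $v_i$ as $p$ is, and an ordinary nearest neighbor query on $q$ finishes the job. There are about $b^2$ rounds. Each round works with groups of size $b^{10}$, which more than pays for the number of rounds.

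\paragraph{Parameters} Let $b$ be an integer with $\log k\le b\le k^{o(1)}$. Put
\[
\eta=\frac{\eps}{100},\qquad \theta=\frac{\eta}{6b},\qquad R=\Big\lfloor\frac{\ln n}{\theta^2}\Big\rfloor+1,\qquad Z=\Big\lceil\frac n\eta\Big\rceil .
\]
Samples come in $R+1$ independent batches of size $m$, where $2\theta^{-2}\ln k\le m\le n$.

\paragraph{The tests} Let $\Omega=[n]\times[2Z]$. For a distribution $v$, let $U(v)=\{(x,z)\in\Omega: z\le Zv(x)\}$ be the region under its graph. Note that $|U(v)|\le Z$. Write $U_i=U(v_i)$.

Let $N_0(x)$ count the occurrences of $x$ in the initial batch. Given $q$, define
\[
h(x)=1+\lfloor nq(x)\rfloor+N_0(x),\qquad\text{so that}\quad \sum_xh(x)\le3n .
\]
The \emph{window} of $x$ consists of the $h(x)$ points $(x,z)$ with $\lfloor Zq(x)\rfloor<z\le\lfloor Zq(x)\rfloor+h(x)$. Let $f_i(x)$ be the fraction of this window that lies in $U_i$.

For the empirical distribution $\hat p$ of a later batch, define $\nu\in\R^\Omega$ to be $(\hat p(x)-q(x))/h(x)$ on the window of each $x$, and zero elsewhere. Then $\nu$ has at most $3n$ nonzero entries, $\|\nu\|_1\le2$, and
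\begin{equation}\label{eq:nu}
\ip{\nu}{\one_{U_i}}=\ip{\hat p-q}{f_i}\qquad\text{for all }i .
\end{equation}
The tests change with $q$, but the sets $U_i$ do not, so they can be preprocessed.

\begin{algo}[Preprocessing]\label{alg:pre}
Store $v_1,\dots,v_k$. For each of the $R$ rounds, independently build an array $M$ as in Lemma~\ref{lem:encode}, and build the search structure of Lemma~\ref{lem:search} on it. Build the structure of Lemma~\ref{lem:round}.
\end{algo}

\begin{algo}[Query]\label{alg:query}\leavevmode
\begin{enumerate}
\item Draw the initial batch, and let $q$ be uniform on $[n]$.
\item Repeat for at most $R$ rounds:
\begin{enumerate}
\item Draw a new batch and form $\nu$. Encode it as $(\mathbf a,\lambda)$ by Lemma~\ref{lem:encode}.
\item By Lemma~\ref{lem:search}, find $i$ with $|S_i(\mathbf a)|\ge\max_{i'}|S_{i'}(\mathbf a)|/b$.
\item If $\lambda|S_i(\mathbf a)|\le4\theta$, go to step 3.
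\item Otherwise let $\xi$ be the sign of $S_i(\mathbf a)$. Multiply each $q(x)$ by $1+\xi\theta f_i(x)$ and normalize.
\end{enumerate}
\item Return the distribution that Lemma~\ref{lem:round} finds for $q$.
\end{enumerate}
\end{algo}

Our two theorems come from two choices of $m$ and of the encoding. Both are under the assumptions of Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:linear}
There is a constant $c>0$ for which Algorithms~\ref{alg:pre} and~\ref{alg:query} can be run with $O(nk)$ space, preprocessing time $nk^{1+o(1)}$, at most $n/k^{c/\log\log k}$ samples, and query time at most $k^{1-c/\log\log k}$. For all $v_1,\dots,v_k$ and every distribution $p$, with probability $1-o(1)$ the output $\tilde v$ satisfies $\|p-\tilde v\|_1\le3\,\OPT+\eps$.
\end{theorem}

\begin{theorem}\label{thm:few}
Fix $\beta\in(0,1)$, and let $b$ be an integer with $\log k\le b\le\lceil 2^{(\log k)^\beta}\rceil$. Then Algorithms~\ref{alg:pre} and~\ref{alg:query} can be run with $k^{O(1)}$ space and preprocessing time, $O(b^4\log^2k)$ samples, and query time at most $k/b$. The output has the same guarantee as in Theorem~\ref{thm:linear}.
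\end{theorem}

The next two subsections state the lemmas we need. Their proofs are in Appendix~\ref{app:aux}.

\subsection{Auxiliary lemmas for the tests}

The first lemma says that a test which fails to separate $p$ from $q$ certifies a distance bound.

\begin{lemma}\label{lem:test}
For every $i$, $\ \|q-v_i\|_1\le\|p-v_i\|_1+2\ip{p-q}{f_i}+6\eta$.
\end{lemma}

Heavy elements have wide windows. This keeps $\nu$ short in $\ell_2$ for every $p$.

\begin{lemma}\label{lem:norm}
With probability at least $1-1/b$, every round has $\|\nu\|_2^2\le3Rb/m$.
\end{lemma}

\subsection{Auxiliary lemmas for the search}

We can turn the scores \eqref{eq:nu} into lookup sums either by sampling from $\nu$ or by projecting it. Projection gives much smaller tables, but it needs the $\ell_2$ bound.

\begin{lemma}\label{lem:encode}
In each case below there are a $k\times D\times K$ array $M$ of integers of magnitude $k^{O(1)}$, built without knowledge of $\nu$, and a map from $\nu$ to a pair $\mathbf a\in[K]^D$, $\lambda\ge0$. The map takes time $nb^{O(1)}$. For each fixed admissible $\nu$ with at most $3n$ nonzero entries, with probability at least $1-1/k$,
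\[
|\lambda S_i(\mathbf a)-\ip{\nu}{\one_{U_i}}|\le\theta\qquad\text{for all }i .
\]
\begin{enumerate}
\item[(a)] Admissible means $\|\nu\|_1\le2$. Here $D=b^{O(1)}$, $K=O(n^2)$, and $M$ is built in polynomial time.
\item[(b)] Admissible means $\|\nu\|_2\le B/\sqrt Z$, for a given $1\le B\le b^{O(1)}$. Here $D,K=b^{O(1)}$, the map uses space $n^2b^{O(1)}$, and $M$ is built in time $nkb^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:search}
Let $M$ be a $k\times D\times K$ array of integers of magnitude $k^{O(1)}$. Suppose the pair $(D^{10},K^{10})$ satisfies case (i) or (ii) of Theorem~\ref{thm:lookup}. With the space and preprocessing time of that case, one can find for any $\mathbf a$, deterministically and in time $O(k/b^6)$, an index $i$ and its sum with $|S_i(\mathbf a)|\ge\max_{i'}|S_{i'}(\mathbf a)|/b$.
\end{lemma}

\begin{lemma}\label{lem:round}
With $O(nk)$ space and preprocessing time $nk^{1+o(1)}$, one can find for a given explicit distribution $q$, in time $k^{1-\Omega(1)}$ and with probability $1-o(1)$, some $\tilde v\in\{v_1,\dots,v_k\}$ with $\|q-\tilde v\|_1\le\min_i\|q-v_i\|_1+12\eta$.
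\end{lemma}

\paragraph{Putting it all together} Every update lowers the relative entropy from $p$ to $q$ by $\theta^2$, so the loop stops within $R$ rounds. When it stops, all scores are at most $\eta$. By Lemma~\ref{lem:test}, $q$ is then within $\OPT+O(\eta)$ of the best $v_i$, and hence within $2\,\OPT+O(\eta)$ of $p$. Step 3 adds at most another $\OPT+O(\eta)$. The full proof is in Appendix~\ref{app:main}.

\section{Evaluating many lookup sums at once}\label{sec:lookup}

All of our saving in time comes from the next theorem. Its cost per row does not depend on the number of tables.

\begin{theorem}\label{thm:lookup}
Let $M$ be a $k'\times D\times K$ array of integers of magnitude $k^{O(1)}$, with $k'\le k$. In each case below, a deterministic data structure returns all $k'$ lookup sums at any $\mathbf a\in[K]^D$ in time $O((k'+\sqrt k)\log^4k)$.
\begin{enumerate}
\item[(i)] $DK\le k^{\gamma/\log\log k}$, for a sufficiently small constant $\gamma>0$. The space and preprocessing time are $k^{1+O(\gamma)}$, where the hidden constant is absolute.
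\item[(ii)] $\log D=O((\log k)^\beta)$ for a fixed $\beta\in(0,1)$, and $K=k^{O(1)}$. The space and preprocessing time are $k^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $K=2$ and cut a $k\times k$ matrix of polynomially bounded integers into strips of $D$ columns. Case (i) then multiplies the matrix by any $0/1$ vector in time $k^{2-\Omega(1/\log\log k)}$ after preprocessing. For comparison, Larsen and Williams \cite{LW17} obtain amortized time $k^2/2^{\Omega(\sqrt{\log k})}$ over the Boolean semiring. Our application needs integer sums.
\end{remark}

We prove the theorem by working modulo small primes, on one block of rows at a time. The next lemma handles a block.

\begin{lemma}\label{lem:block}
Let $A\ge2$ and $u\ge1$ be integers with $A^u\ge256$, and put $\mu=u(A-1)$. Let $w$ be a multiple of $16$ with
\begin{equation}\label{eq:cond}
K\le A^{uw/16}\qquad\text{and}\qquad w\ge2^{25}\mu^2\ln(6D).
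\end{equation}
Put $T=96\mu w$, $\ell=256w$ and $P=T^\ell$. Let $\F$ be a prime field with $|\F|\ge T$, and put $\sigma=|\F|^{uw/2}$.

Any array over $\F$ with at most $P/2$ rows, $D$ tables and $K$ positions can be encoded, in time $(P\sigma DK)^{O(1)}$, as $P$ arrays of $\sigma$ field elements each, with the following property. All lookup sums at $\mathbf a$ can be recovered, with $O(P\ell T)$ field operations, from one cell of each array. The $P$ addresses do not depend on the data, and are computed from $\mathbf a$ with $PD(uw)^{O(1)}$ field operations.
\end{lemma}

The idea is as follows. The rows are coefficients of a polynomial in $\ell$ variables, and the $P$ cells that we read are its values on a grid. Table $j$ owns a set $W_j$ of the variables. Each address is a sum of contributions from all tables, so table $j$ sees its own position mixed with interference from the others. The interference has low degree in $W_j$. We arrange that every error it causes has unusually low degree in $W_j$. Such monomials are so rare that we can discard all of them, for all $j$, and keep half of the coefficients.

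We now give the construction. The proofs are in Appendix~\ref{app:lookup}.

\paragraph{Two codes} Among the words of length $L$ over $Q$ letters, at most a $2^LQ^{-t}$ fraction agree with a given word in $t$ or more places. A greedy choice therefore gives at least $2^{-L}Q^{t}$ words that pairwise agree in fewer than $t$ places. We apply this twice.

First take $L=w$, $Q=256$ and $t=w/4$, which gives at least $2^w\ge D$ words. Reading a word as a subset of $[w]\times[256]\cong[\ell]$, we obtain sets
\[
W_1,\dots,W_D\subseteq[\ell],\qquad |W_j|=w,\qquad |W_j\cap W_{j'}|\le w/4\quad(j\ne j').
\]
Next take $L=w/2$, $Q=A^u$ and $t=w/8$, which gives at least $A^{uw/16}\ge K$ words. Index the places by $J=\{w/2,\dots,w-1\}$. Each position $a\in[K]$ receives a codeword $c(a)=(c_d(a))_{d\in J}$, and two codewords agree in at most $w/8$ places. Each letter $c_d(a)$ consists of digits $c_{d,1}(a),\dots,c_{d,u}(a)\in[A]$. Since $A<T$, the elements of $[A]$ are distinct in $\F$.

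For $G\subseteq J$ and $z\in([A]^u)^G$, let $\dec_G(z)$ be a position whose codeword differs from $z$ in the fewest places of $G$, with ties broken in a fixed way.

\paragraph{A basis for each table} Let $\Gamma=\{0,\dots,T-1\}^\ell$, and let $V\subseteq\F[y_1,\dots,y_\ell]$ be the span of the monomials $y^\alpha$ with $\alpha\in\Gamma$. We also view $\Gamma$ as a grid of $P$ points in $\F^\ell$. Every function on this grid is represented by a unique element of $V$.

Write $\deg_j$ for the total degree in the variables of $W_j$, and put $|\alpha|_j=\deg_jy^\alpha$. Let $e_{j,d}$ be the elementary symmetric polynomial of degree $d$ in these variables.

Fix $j$ and $\alpha$. Sort the entries of $\alpha$ on $W_j$ as $\alpha_{(1)}\ge\dots\ge\alpha_{(w)}$, and let
\[
G_j(\alpha)=\{d\in J:\ \alpha_{(d)}-\alpha_{(d+1)}>\mu\}.
\]
For $d\in G_j(\alpha)$, the set $H_d\subseteq W_j$ of the $d$ coordinates with the largest entries is well defined. Put
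\[
\alpha^{[j]}=\alpha-\mu\sum_{d\in G_j(\alpha)}\one_{H_d},\qquad
B_{j,\alpha}=y^{\alpha^{[j]}}\prod_{d\in G_j(\alpha)}e_{j,d}^{\,\mu}.
\]

\begin{lemma}\label{lem:basis}
$B_{j,\alpha}$ belongs to $V$. It equals $y^\alpha$ plus a combination of monomials $y^{\alpha'}$ with $\|\alpha'\|_2<\|\alpha\|_2$.
\end{lemma}

\paragraph{The rows} Put $\Delta=w(T-1)/2$. Let $I$ be the set of $\alpha\in\Gamma$ such that, for every $j\in[D]$,
\[
|G_j(\alpha)|\ge3w/8\qquad\text{and}\qquad\big||\alpha|_j-\Delta\big|<w^2/64 .
\]

\begin{lemma}\label{lem:rows}
$|I|\ge P/2$.
\end{lemma}

We index the rows of $M$ by $I$, adding zero rows if necessary. By Lemma~\ref{lem:basis}, for each $j$ the $I\times I$ matrix of the coefficients of $y^{\alpha'}$ in $B_{j,\alpha}$ is unitriangular when $I$ is ordered by norm. So there are $r_{j,a,\alpha}\in\F$ such that
\begin{equation}\label{eq:lift}
\text{the coefficient of $y^{\alpha'}$ in }\sum_{\alpha\in I}r_{j,a,\alpha}B_{j,\alpha}\text{ is }M[\alpha',j,a],\qquad\text{for all }\alpha'\in I,\ j\in[D],\ a\in[K].
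\end{equation}

\paragraph{The stored cells} For a digit $g\in[A]$, define the homogeneous Lagrange polynomial
\[
\Lambda_g(X,E)=\prod_{g'\in[A]\setminus\{g\}}\frac{X-g'E}{g-g'},\qquad\text{which satisfies}\quad\sum_{g\in[A]}\Lambda_g(X,E)=E^{A-1}.
\]
There is one array for each grid point $y\in\Gamma$. Its addresses are the $\sigma$ tuples $X=(X_{d,t})\in\F^{J\times[u]}$. At address $X$ it stores
\begin{equation}\label{eq:cell}
\Phi(y,X)=\sum_{j\in[D]}\ \sum_{\alpha\in I}\ \sum_{z\in([A]^u)^{G}}r_{j,\dec_G(z),\alpha}\;y^{\alpha^{[j]}}\prod_{d\in G}\prod_{t=1}^u\Lambda_{z_{d,t}}\big(X_{d,t},e_{j,d}(y)\big),
\end{equation}
where $G$ stands for $G_j(\alpha)$.

\paragraph{The query} Given $\mathbf a$, read array $y$ at the address $X(y)$ defined by
\[
X_{d,t}(y)=\sum_{j\in[D]}c_{d,t}(a_j)\,e_{j,d}(y).
\]
Then interpolate the $P$ values by an element of $V$.

\begin{lemma}\label{lem:decode}
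For each $\alpha\in I$, the coefficient of $y^\alpha$ in the interpolating polynomial is $\sum_jM[\alpha,j,a_j]$.
\end{lemma}

\section{Conclusion}

The tradeoff between samples and query time that holds for list-of-points structures does not hold for density estimation in general, even in the improper case. In the regime we study, both resources can be reduced by a factor $k^{\Omega(1/\log\log k)}$ in linear space, and $n^{o(1)}$ samples already allow a superpolylogarithmic speedup in polynomial space. Whether polynomial savings in both are possible remains open.

\appendix

\section{Omitted Proofs of Section~\ref{sec:motivation}}\label{app:lop}

\begin{proof}[Proof of Lemma~\ref{lem:lop}]
We use hypercontractivity, as in \cite{ALRW17,AK20}. Condition on the sets $A_1,\dots,A_L$. The inequality we derive can be averaged over them afterwards.

Identify $v_1$ with a uniform string $x\in\{0,1\}^{n/2}$, so that a sample reveals one random coordinate of $x$. Put $m=n/s$. Let $Q$ contain each coordinate independently with probability $\gamma=40/s$. Then $\E|Q|=20m$, and by Chebyshev's inequality $|Q|\ge m$ except with probability $0.06$. When $|Q|\ge m$ we can generate the samples from $(Q,x_Q)$. We draw the pattern of repetitions among $m$ uniform coordinates, and assign distinct random elements of $Q$ to its classes.

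For a function $F\ge0$ on the cube, let $\mathcal TF=\E[F(x)\mid Q,x_Q]$. Put $r=\lfloor\frac12\log s\rfloor\ge2$ and $\delta=\gamma2^{r-1}\le20/\sqrt s\le1$. We claim that $\|\mathcal TF\|_r\le\|F\|_{1+\delta}$. On one coordinate, scale $F$ to take the values $1\pm t$ with $|t|\le1$. Then
\[
\|\mathcal TF\|_r^r=1-\gamma+\gamma\,\frac{(1+t)^r+(1-t)^r}{2}\le1+\delta t^2\le\|F\|_{1+\delta}^2\le\|F\|_{1+\delta}^r .
\]
The middle inequality is the two-point $(1+\delta,2)$-hypercontractive inequality. Since $1+\delta\le r$, the bound passes to products by Minkowski's inequality. See \cite[Chapters 9 and 10]{OD14} for both facts.

Let $\pi_l$ be the measure of $A_l$, and put $W=10L$. The sets with $\pi_l<1/W$ contain $x$ with total probability at most $0.1$. For any other set, $F=\one_{A_l}/\pi_l$ has $\|F\|_{1+\delta}\le W^\delta$. By Markov's inequality, $\Pr[x\in A_l\mid Q,x_Q]>W^{\delta+1/r}\pi_l$ has probability at most $1/W$. So with probability at least $0.9$ this happens for none of these sets. Therefore
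\[
\Pr[\text{a scanned list contains }v_1]\le0.06+0.1+0.1+W^{\delta+1/r}\;\E\sum_{l\text{ scanned}}\pi_l .
\]
The other $k-1$ distributions are independent of the choice of lists. The expected total length is thus at least $0.4(k-1)/W^{\delta+1/r}$, and $\delta+1/r=O(1/\log s)$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:main}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
If $v_i(x)\le q(x)$ then $f_i(x)=0$. If $v_i(x)\ge q(x)+h(x)/Z$ then $f_i(x)=1$. So for every $x$,
\[
\max\{v_i(x)-q(x),0\}\le(v_i(x)-q(x))f_i(x)+h(x)/Z .
\]
Summing over $x$ gives $\frac12\|v_i-q\|_1\le\ip{v_i-q}{f_i}+3\eta$. Since $f_i$ takes values in $[0,1]$, we also have $\ip{v_i-p}{f_i}\le\frac12\|v_i-p\|_1$. Write $v_i-q=(v_i-p)+(p-q)$ to conclude.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Since $h(x)\ge nq(x)$ and $h(x)\ge1+N_0(x)$,
\[
\|\nu\|_2^2=\sum_x\frac{(\hat p(x)-q(x))^2}{h(x)}\le\frac1n+Y,\qquad\text{where }Y=\sum_x\frac{\hat p(x)^2}{1+N_0(x)} .
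\]
The count $N_0(x)$ is binomial, so $\E[1/(1+N_0(x))]\le\min\{1,1/(mp(x))\}$. Also $\E[\hat p(x)^2]\le p(x)^2+p(x)/m$, and $\hat p$ is independent of $N_0$. Hence $\E Y\le2/m$. By Markov's inequality and a union bound, all $R$ batches have $Y\le2Rb/m$ with probability at least $1-1/b$. Finally, $1/n\le1/m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
(a) Take $D=\lceil24\theta^{-2}\ln k\rceil$. The positions are the pairs $(\omega,\xi)\in\Omega\times\{\pm1\}$, and $M[i,j,(\omega,\xi)]=\xi\,\one_{U_i}(\omega)$. If $\nu=0$, take $\lambda=0$ and any $\mathbf a$. Otherwise draw $\omega_1,\dots,\omega_D$ independently from $|\nu|/\|\nu\|_1$, and set $a_j=(\omega_j,\operatorname{sign}\nu(\omega_j))$ and $\lambda=\|\nu\|_1/D$.

Then $\lambda S_i(\mathbf a)$ is an average of $D$ independent variables in $[-2,2]$ with mean $\ip{\nu}{\one_{U_i}}$. By Hoeffding's inequality, the failure probability is at most $2ke^{-D\theta^2/8}\le1/k$.

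(b) Store a random sign matrix $\Pi\in\{\pm1\}^{D\times\Omega}$, where $D$ is a large constant times $B^2\theta^{-2}\log k$. We have $\|\nu\|_2\|\one_{U_i}\|_2\le B$. By Theorem~\ref{thm:jl} and Hoeffding's inequality, with probability at least $1-1/k$ the following hold for all $i$ and $j$:
\[
\Big|\frac{\ip{\Pi\nu}{\Pi\one_{U_i}}}{D}-\ip{\nu}{\one_{U_i}}\Big|\le\frac\theta2,\qquad
|(\Pi\one_{U_i})_j|\le\sqrt Z\log k,\qquad
|(\Pi\nu)_j|\le\frac{B\log k}{\sqrt Z}.
\]
Put $\kappa=\theta/(\sqrt Z\log k)$. The positions are the integers of magnitude at most $B\theta^{-1}\log^2k+1$, and $M[i,j,a]=a\cdot(\Pi\one_{U_i})_j$. Let $a_j$ be the position nearest to $(\Pi\nu)_j/\kappa$, and let $\lambda=\kappa/D$. On the event above, $|\kappa a_j-(\Pi\nu)_j|\le\kappa/2$, so rounding adds an error of at most $\theta/2$.

The resource bounds follow from $\log k\le b$, $|\Omega|=O(n^2)$ and $|U_i|=O(n)$, and from the sparsity of $\nu$.
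\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Split the rows into $k'=\lceil k/b^{10}\rceil$ groups of size at most $b^{10}$. For a group $\mathcal G$, let
\[
Y_{\mathcal G}=\sum_{i\in\mathcal G}S_i(\mathbf a)^{10}=\sum_{(j_1,\dots,j_{10})\in[D]^{10}}\ \sum_{i\in\mathcal G}\ \prod_{t=1}^{10}M[i,j_t,a_{j_t}].
\]
This is a lookup sum in an array with $k'$ rows, $D^{10}$ tables and $K^{10}$ positions, where table $(j_1,\dots,j_{10})$ is read at position $(a_{j_1},\dots,a_{j_{10}})$. That array has entries of magnitude $k^{O(1)}$ and is built in time $O(k(DK)^{10})$. We apply Theorem~\ref{thm:lookup} to it, and we also keep $M$.

A query computes all the $Y_{\mathcal G}$, scans the group with the largest one, and returns its row with the largest $|S_i(\mathbf a)|$. This row satisfies
\[
b^{10}S_i(\mathbf a)^{10}\ge\max_{\mathcal G}Y_{\mathcal G}\ge\max_{i'}S_{i'}(\mathbf a)^{10}.
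\]
The time is $O((k'+\sqrt k)\log^4k+D^{10}+b^{10}D)$. This is $O(k/b^6)$, because $\log k\le b$ and $b,D=k^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For distributions $v$ and $v'$, the quantity $\|\one_{U(v)}-\one_{U(v')}\|_2^2/Z$ is at most $2$. It differs from $\|v-v'\|_1$ by at most $n/Z\le\eta$.

Project the vectors $\one_{U_i}$ to $O(\log k)$ dimensions using Theorem~\ref{thm:jl}. With probability $1-o(1)$, all squared distances from $\one_{U(q)}$ to these vectors are preserved up to a factor $1\pm\eta$. Split the projected points into groups of size $\lceil k^\rho\rceil$, for a small constant $\rho>0$. On each group build $O(\log k)$ independent copies of the structure of Theorem~\ref{thm:ann}, with $c=1+\eta$. These take time and space $k^{1+O(\rho)}$, which is $O(nk)$ for small $\rho$. The projection takes space $O(n^2\log k)$, and applying it to the dataset takes time $O(nk\log k)$.

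A query projects $\one_{U(q)}$, asks every structure, and keeps the answer that is closest after projection. This takes time $O(n\log k)+k^{1-\rho\eta/(1+\eta)+o(1)}=k^{1-\Omega(1)}$. With probability $1-o(1)$, the answer minimizes the squared distance before projection up to a factor $(1+\eta)^3/(1-\eta)\le1+5\eta$. The additive error in $\ell_1$ is then at most $2\cdot5\eta+2\eta=12\eta$.
\end{proof}

\section{Proof of Theorems~\ref{thm:linear} and~\ref{thm:few}}\label{app:main}

For Theorem~\ref{thm:linear}, take $b=\lceil k^{c/\log\log k}\rceil$ and $m=\lfloor n/(b(R+1))\rfloor$. Use encoding (b) with $B^2=3RbZ/m$. For Theorem~\ref{thm:few}, take $m=\lceil2\theta^{-2}\ln k\rceil$ and use encoding (a).

In both cases $R=O(b^2\log k)=O(b^3)$. Also $2\theta^{-2}\ln k\le m\le n$, since $b=k^{o(1)}$ and $n\ge k^{1/C_0}$. In the first case $B^2=O(R^2b^2)=b^{O(1)}$, as Lemma~\ref{lem:encode} requires.

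\paragraph{Accuracy of the scores} Consider one round and condition on everything before it. This fixes $q$ and the tests $f_i$. By Hoeffding's inequality, $|\ip{\hat p-p}{f_i}|\le\theta$ for all $i$, except with probability $2ke^{-2m\theta^2}\le1/k$.

The vector $\nu$ is always admissible for encoding (a). By Lemma~\ref{lem:norm}, it is admissible for encoding (b) in all rounds except with probability $1/b$. The randomness of the current round's encoding is independent of $\nu$. So by \eqref{eq:nu} and Lemma~\ref{lem:encode}, except with probability $1/b+2R/k=o(1)$, every executed round satisfies
\begin{equation}\label{eq:acc}
|\lambda S_i(\mathbf a)-\ip{p-q}{f_i}|\le2\theta\qquad\text{for all }i .
\end{equation}
Assume this from now on.

\paragraph{Termination} Suppose step 2(d) changes $q$ to $q'$. By \eqref{eq:acc}, $\xi\ip{p-q}{f_i}\ge2\theta$. We have $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, so
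\begin{align*}
\mathrm{KL}(p\|q')-\mathrm{KL}(p\|q)&=\ln\big(1+\xi\theta\ip{q}{f_i}\big)-\sum_xp(x)\ln\big(1+\xi\theta f_i(x)\big)\\
&\le-\xi\theta\ip{p-q}{f_i}+\theta^2\ \le\ -\theta^2 .
\end{align*}
The relative entropy starts at no more than $\ln n$ and stays nonnegative. So there are at most $R-1$ updates, and the loop ends through step 2(c).

\paragraph{Approximation} In the last round, Lemma~\ref{lem:search} gives $\lambda|S_i(\mathbf a)|\le4\theta b$ for all $i$. By \eqref{eq:acc}, $\ip{p-q}{f_i}\le6\theta b=\eta$ for all $i$. Let $v^*$ attain $\OPT$. Lemma~\ref{lem:test} gives $\|q-v^*\|_1\le\OPT+8\eta$, and hence $\|p-q\|_1\le2\,\OPT+8\eta$.

The structure of Lemma~\ref{lem:round} is independent of $q$. So with probability $1-o(1)$ we have $\|q-\tilde v\|_1\le\OPT+20\eta$, and therefore
\[
\|p-\tilde v\|_1\le3\,\OPT+28\eta\le3\,\OPT+\eps .
\]

\paragraph{Resources} The number of samples is at most $(R+1)m$. This is at most $n/b$ in Theorem~\ref{thm:linear}, and $O(b^4\log^2k)$ in Theorem~\ref{thm:few}.

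In Theorem~\ref{thm:linear}, $(DK)^{10}=b^{O(1)}$ with an absolute exponent. So case (i) of Theorem~\ref{thm:lookup} applies with $\gamma=O(c)$. The $R$ search structures take space and preprocessing time $k^{1+O(c)}$, which is $O(nk)$ once $c$ is small in terms of $C_0$. The encodings take space $n^2b^{O(1)}=O(nk)$ and preprocessing time $nkb^{O(1)}=nk^{1+o(1)}$.

In Theorem~\ref{thm:few}, $\log D^{10}=O((\log k)^\beta)$ and $K^{10}=k^{O(1)}$. So case (ii) applies, and the space and preprocessing time are polynomial.

In both theorems a round takes time $O(k/b^6)+nb^{O(1)}$. The query time is thus $O(k/b^3)+nb^{O(1)}+k^{1-\Omega(1)}$. This is at most $k/b$, because $n\le k^{1/1.01}$ and $\log k\le b\le k^{o(1)}$. \qed

\section{Omitted Proofs of Section~\ref{sec:lookup}}\label{app:lookup}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Write $G=G_j(\alpha)$ and $\alpha^\circ=\alpha^{[j]}$. List $W_j$ in an order that sorts $\alpha$. Passing from $\alpha$ to $\alpha^\circ$ keeps the last entry, shortens the gap after each place $d\in G$ by $\mu$, and keeps the other gaps. So $\alpha^\circ$ is nonnegative and is sorted by the same order. It still has a positive gap after each $d\in G$. Its largest entry on $W_j$ is $\alpha_{(1)}-\mu|G|$.

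A term in the expansion of $B_{j,\alpha}$ has exponent $\alpha'=\alpha^\circ+\sum_\tau\one_{S_\tau}$. Here $\tau$ runs over the $\mu|G|$ symmetric factors, and $S_\tau\subseteq W_j$ has size $d_\tau$, the degree of factor $\tau$. The entries of $\alpha'$ on $W_j$ are at most $\alpha_{(1)}$, and its other entries are those of $\alpha$. Hence $B_{j,\alpha}\in V$. Moreover,
\[
\|\alpha'\|_2^2=\|\alpha^\circ\|_2^2+2\sum_\tau\ip{\alpha^\circ}{\one_{S_\tau}}+\sum_{\tau,\tau'}|S_\tau\cap S_{\tau'}| .
\]
The choice $S_\tau=H_{d_\tau}$ for all $\tau$ gives $\alpha'=\alpha$. It maximizes every intersection, because the sets $H_d$ are nested. Since $\alpha^\circ$ has a positive gap after place $d_\tau$, the set $H_{d_\tau}$ is the unique maximizer of $\ip{\alpha^\circ}{\one_{S_\tau}}$. So every other choice gives a strictly smaller norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Choose $\alpha$ uniformly from $\Gamma$ and fix $j$. The degree $|\alpha|_j$ is a sum of $w$ independent variables in $[0,T]$, and its mean is $\Delta$. By Hoeffding's inequality, it is at least $w^2/64$ away from $\Delta$ with probability at most
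\[
2\exp\Big(-\frac{2(w^2/64)^2}{wT^2}\Big)\le2\exp\Big(-\frac{w}{2^{25}\mu^2}\Big).
\]

Now reveal the entries on $W_j$ one at a time. Call an entry \emph{close} if it is within $\mu$ of an earlier one. Given the past, this has probability at most $(2\mu+1)w/T\le1/32$. So the number $\zeta$ of close entries is dominated by a binomial variable, and $\Pr[\zeta>w/16]\le e^{-w/512}$.

The other $w-\zeta$ entries are pairwise more than $\mu$ apart. Consecutive ones bound $w-\zeta-1$ disjoint open intervals, and at most $\zeta$ of these contain an entry. Each remaining interval is a gap of length more than $\mu$ in the sorted sequence. So at most $2\zeta$ of the $w-1$ gaps have length at most $\mu$. When $\zeta\le w/16$, this gives $|G_j(\alpha)|\ge w/2-w/8=3w/8$.

Thus $\alpha$ violates a condition for $j$ with probability at most $3\exp(-w/(2^{25}\mu^2))$, which is at most $1/(2D)$ by \eqref{eq:cond}. A union bound over $j$ completes the proof.
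\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
We treat $\Phi(y,X(y))$ as a polynomial in $y$. Fix $j\in[D]$ and $\alpha\in I$, and put $G=G_j(\alpha)$. For $z\in([A]^u)^G$, let
\[
\Psi_z=y^{\alpha^{[j]}}\prod_{d\in G}\prod_{t=1}^u\Lambda_{z_{d,t}}\big(X_{d,t}(y),e_{j,d}(y)\big).
\]
Since $\sum_g\Lambda_g(X,E)=E^{A-1}$ and $u(A-1)=\mu$, we have $\sum_z\Psi_z=B_{j,\alpha}$. The contribution of the pair $(j,\alpha)$ to \eqref{eq:cell} is therefore
\begin{equation}\label{eq:split}
r_{j,a_j,\alpha}B_{j,\alpha}+\sum_{z:\ \dec_G(z)\ne a_j}\big(r_{j,\dec_G(z),\alpha}-r_{j,a_j,\alpha}\big)\Psi_z .
\end{equation}
We show that every $\Psi_z$ in the second sum has low degree in $W_j$.

Up to a scalar, $\Psi_z$ is the product of $y^{\alpha^{[j]}}$ with $\mu$ factors for each $d\in G$. Each factor has the form
\[
X_{d,t}(y)-g'e_{j,d}=\big(c_{d,t}(a_j)-g'\big)e_{j,d}+\sum_{j'\ne j}c_{d,t}(a_{j'})\,e_{j',d}.
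\]
For $j'\neq j$ the polynomial $e_{j',d}$ is multilinear in the variables of $W_{j'}$, so $\deg_je_{j',d}\le|W_j\cap W_{j'}|\le w/4$. Recall that $d\ge w/2$. Hence each factor has $\deg_j$ at most $d$. If $g'=c_{d,t}(a_j)$, the first term vanishes and the factor has $\deg_j$ at most $w/4\le d-w/4$.

A factor of this second kind is present whenever $z_d\ne c_d(a_j)$. Indeed, some digit then has $z_{d,t}\ne c_{d,t}(a_j)$, and the product defining $\Lambda_{z_{d,t}}$ includes $g'=c_{d,t}(a_j)$. Since $|\alpha^{[j]}|_j+\mu\sum_{d\in G}d=|\alpha|_j$, we get
\[
\deg_j\Psi_z\le|\alpha|_j-\frac w4\cdot\big|\{d\in G:z_d\ne c_d(a_j)\}\big| .
\]

Suppose $\dec_G(z)=a\ne a_j$. The codewords $c(a)$ and $c(a_j)$ differ in at least $3w/8-w/8=w/4$ places of $G$. On $G$, the word $z$ is at least as close to $c(a)$ as to $c(a_j)$. So $z$ differs from $c(a_j)$ in at least $w/8$ places, and
\[
\deg_j\Psi_z\le|\alpha|_j-\frac{w^2}{32}<\Delta-\frac{w^2}{64}.
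\]

The interpolating polynomial is the remainder of $\Phi(y,X(y))$ modulo the polynomials $\prod_{t=0}^{T-1}(y_l-t)$, for $l\in[\ell]$. Reduction replaces a monomial by a combination of monomials that divide it, so it does not increase any $\deg_j$. Every $\alpha'\in I$ has $|\alpha'|_j>\Delta-w^2/64$ for all $j$. So the second sum in \eqref{eq:split} contributes nothing to the coefficient of $y^{\alpha'}$.

The first terms of \eqref{eq:split} already lie in $V$. By \eqref{eq:lift}, their total coefficient at $y^{\alpha'}$ is $\sum_jM[\alpha',j,a_j]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Correctness follows from Lemmas~\ref{lem:rows} and~\ref{lem:decode}.

The two greedy codes are chosen among $256^w\le P$ and $A^{uw/2}\le\sigma$ words. The systems \eqref{eq:lift} have at most $P$ unknowns each. Each of the $P\sigma$ cells \eqref{eq:cell} is a sum of at most $DP\sigma$ explicit terms. So the encoding takes time $(P\sigma DK)^{O(1)}$.

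For given $j$ and $y$, all the values $e_{j,d}(y)$ are found in $O(w^2)$ operations by expanding $\prod_{l\in W_j}(1+y_lx)$ in $x$. This gives the bound for the addresses. To interpolate, apply the precomputed inverse of the $T\times T$ Vandermonde matrix along each of the $\ell$ axes of the grid. This takes $O(P\ell T)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lookup}]
Choose $O(\log k)$ primes between $\log^2k$ and $\log^3k$ whose product exceeds twice the largest possible magnitude of a lookup sum. There are enough such primes by Chebyshev's estimates. By Chinese remaindering, it suffices to compute the sums modulo each of them. We choose the parameters of Lemma~\ref{lem:block} so that $T\le\log^2k$, $\ell\le\log k$ and $P\le k^{1/4}$.

In case (i), take $A=256$, $u=1$ and $w=16\lceil C_1\gamma\log k/\log\log k\rceil$. For a large absolute constant $C_1$, both conditions in \eqref{eq:cond} hold. Then $P\le(\log^2k)^{256w}=k^{O(\gamma)}$ and $\sigma\le(\log^3k)^{w/2}=k^{O(\gamma)}$. In particular, $P\le k^{1/4}$ when $\gamma$ is small.

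In case (ii), take $A=\lceil(\log k)^{(1-\beta)/3}\rceil$, and let $w$ be the largest multiple of $16$ that is at most $\log k/(2048\log\log k)$. Then $A^{w/16}=k^{\Omega(1)}$, so a sufficiently large constant $u$ gives $K\le A^{uw/16}$. Also
\[
\mu^2\ln(6D)=O\big((\log k)^{(2+\beta)/3}\big)=o(w),
\]
so \eqref{eq:cond} holds. We have $T=O((\log k)^{4/3})$, $P\le(\log^2k)^{256w}\le k^{1/4}$, and $\sigma\le(\log^3k)^{uw/2}=k^{O(1)}$.

Split the rows into blocks of at most $P/2$, using $O(k'/P+1)$ blocks. Encode every block modulo every prime. This takes time and space $O(k\log k)\cdot(P\sigma DK)^{O(1)}$, which gives the stated bounds.

A query computes the addresses once per prime and uses them for all blocks. Since $D=k^{o(1)}$, this takes time $k^{1/4+o(1)}$. Reading and decoding take $O((k'+P)\ell T)=O((k'+P)\log^3k)$ time per prime. Summing over the primes gives the claimed query time.
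\end{proof}

\end{document}
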